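# The Price of Risk Aversion in Entropic Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of iterations required by entropic risk-aware Monte Carlo tree search (MCTS) grows with the risk parameter $\beta$. For total costs in $[0,1]$ and accuracy $\varepsilon$, about $m=e^{\beta(1-\varepsilon)}$ iterations are unavoidable. We show that ERM-MCTS (Santos et al., 2026), with its standard bonus and horizon $H$, has worst-case budget $m^{2^H}$ up to powers of $\beta$. The best tuning of its exploration constants still needs $m^{H+1}$. Both lower bounds hold on deterministic problems, where the only risk comes from the planner's own exploration.

The exponent is governed by the *scale* on which the bonus is subtracted. We compute the budget for every convex scale of at most exponential growth and characterize the scales whose exponent is bounded in $H$. The exponent is $4$ for the exponential disutility and $2$ for its square root. With a depth-dependent logarithmic bonus, the square root attains the optimal exponent $1$.

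## 1 Introduction

Monte Carlo tree search (Kocsis & Szepesvári, 2006) plans in a Markov decision process (MDP) by simulating trajectories. At each node it chooses the action whose estimate looks best once an exploration bonus has been applied. Polynomial bonuses make the estimates concentrate at every level of the tree (Shah et al., 2020; Cömer et al., 2025).

Two versions of MCTS optimize the entropic risk measure (ERM) of the total cost. ERM-MCTS (Santos et al., 2026) subtracts the bonus from the empirical ERM. Acc-MCTS, which Santos et al. adapt from Hayes et al. (2023), subtracts it from the empirical exponential disutility. The two estimates are related by a logarithm, so they rank actions identically. Santos et al. prove that ERM-MCTS converges at rate $n^{-1/2}$ for each fixed $\beta$. Their constants are defined recursively over the levels, and they leave the comparison of the two algorithms to future work.

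In this work we ask: *does it matter on which side of the logarithm the bonus is subtracted, and on which scale should it be subtracted?*

It matters because the estimate at a node pools all trajectories, including the exploratory ones. After $n$ visits, a fraction of order $n^{-1/2}$ has taken a bad action. This barely moves a mean, but it keeps the ERM above $\varepsilon$ until $n\approx m^2$. Meanwhile the node looks dangerous to its parent, which sends it only the square root of its own visits. Each level therefore squares the budget. On a steeper scale, a node whose estimate has partly recovered is given more visits, and the squaring can disappear.

Sec. 3 studies a single node as a non-stationary bandit. Sec. 4 applies the result recursively and proves matching lower bounds. Sec. 5 works through an example with three leaves. Earlier work is discussed in Appendix A.

**Contributions.** Our main contribution is a formula for the worst-case budget, tight up to powers of $\beta$, for general convex scales and exploration constants (Theorem 2). It yields a dichotomy: with one exploration constant, the exponent is either bounded in $H$ or exponential in $H$ (Theorem 3). For the standard bonus $K N(s)^{1/4}/N(s,a)^{1/2}$, the budget is $m^T$ with the following exponents $T$.

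| Bonus subtracted from | One fixed $K$ | Best constants, depending on depth and $\beta$ |
|---|---|---|
| ERM (ERM-MCTS) | $2^H$ | $H+1$ |
| Power $\lambda<1/2$ of the disutility | $4\lambda+(1-2\lambda)2^H$ | $2+(1-2\lambda)(H-1)$ |
| Square root of the disutility | $2$ | $2$ |
| Disutility (Acc-MCTS) | $4$ | $4$ |

We also give one fixed MDP that is hard for all the tunings of ERM-MCTS (Theorem 4), and a selection rule with $T=1$ (Theorem 5).

## 2 Background

### 2.1 Risk-aware Markov decision processes

We unroll a finite-horizon MDP into its tree of histories. A node has *height* $h$ if $h$ decisions remain, so the root $s_0$ has height $H$ and the leaves have height $0$. Each decision node has at most $A\ge2$ actions, and each action has at most $B\ge2$ successors. We make no assumption on transition probabilities or action gaps.

Each leaf carries the total discounted cost $x\in[0,1]$ of the path leading to it. The objective is to minimize $\mathrm{ERM}_\beta(x)=\beta^{-1}\ln\mathbb E[e^{\beta x}]$, where $\beta>0$. We call $e^{\beta(x-1)}\in[e^{-\beta},1]$ the *disutility* of the leaf. Let $v$ equal the disutility at the leaves, and put
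$$v(s,a)=\sum_{s'}P^a(s,s')\,v(s'),\qquad v(s)=\min_a v(s,a).$$
The optimal ERM is $V^*=1+\beta^{-1}\ln v(s_0)$.

### 2.2 Risk-aware tree search

Each iteration simulates one trajectory from the root to a leaf. Let $W_n(s)$ be the total disutility of the first $n$ trajectories through $s$, and define $W_k(s,a)$ likewise. The empirical ERMs are
$$\hat\rho_k(s,a)=1+\frac1\beta\ln\frac{W_k(s,a)}{k},\qquad \hat V_n=1+\frac1\beta\ln\frac{W_n(s_0)}{n}.$$
A node of height $h$ first tries each action once. Afterwards, with visit counts $N(s)$ and $N(s,a)$, it selects an action minimizing
$$\varphi\big(\hat\rho_{N(s,a)}(s,a)\big)-K_h\left(\frac{N(s)^\eta}{N(s,a)}\right)^{q}.\tag{1}$$
Ties are broken arbitrarily. We call $\varphi$ the *scale*. The standard bonus has $\eta=q=1/2$.

**Assumption 1.** The parameters $H,A,B$, $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$, $\eta\in(0,1)$, $q>0$ and $\Lambda>0$ are fixed. The scale and the constants may depend on $\beta\ge1$, subject to:

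1. $K_h\ge1/\beta$ for every $h$.
2. $\varphi:[0,1]\to[0,1]$ is convex and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)=1$.
3. $\ln\varphi$ is $\Lambda\beta$-Lipschitz on $[\varepsilon/2,1]$.

The main examples, for which $\Lambda=\lambda+2/\varepsilon$ works, are
$$\varphi_0(\rho)=\rho,\qquad \varphi_\lambda(\rho)=\frac{e^{\lambda\beta\rho}-1}{e^{\lambda\beta}-1}\quad(\lambda>0).$$
Thus $\varphi_\lambda$ is the $\lambda$-th power of the average disutility, rescaled to $[0,1]$. The scale $\varphi_1$ gives Acc-MCTS with a polynomial bonus.

ERM-MCTS is the case $\varphi=\varphi_0$, $q=1-\eta$. At depth $d$, with discount $\gamma$, it uses the empirical $\mathrm{ERM}_{\beta\gamma^d}$ of the remaining cost. Multiplying that estimate by $\gamma^d$ and adding the accrued cost gives $\hat\rho$. This only multiplies the exploration constant by $\gamma^d$. The constants of Santos et al., both theoretical and experimental, satisfy Assumption 1 for large $\beta$.

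The *budget* $n^*_H$ is the least $n_0$ such that, on every tree,
$$\mathbb P\big[\,|\hat V_n-V^*|\le\varepsilon\text{ for all }n\ge n_0\big]\ge1-\delta .$$
Put $m=e^{\beta(1-\varepsilon)}$. Every selection rule has $n_H^*\ge m/2$. Indeed, suppose the cost is $1$ with probability $1/m$ and $0$ otherwise. Then $V^*>\varepsilon$, but for $n\le m/2$ we have $\hat V_n=0$ with probability at least $1/2$.

We write $f\lesssim g$ if $f\le\beta^Cg$ for all $\beta\ge\beta_0$, where $C$ and $\beta_0$ depend only on the fixed parameters. In particular, they do not depend on the tree, on $\varphi$, on the $K_h$, or on running variables. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## 3 Risk-aware multi-armed bandits

### 3.1 Non-stationary bandits on a general scale

Consider one node of height $h$, whose arms return arbitrary sequences of disutilities. Define
$$\ell_h(u)=\left(\frac{K_h}{\varphi(1+\beta^{-1}\ln u)}\right)^{1/q},\qquad \ell_h(e^{-\beta})=\infty .$$
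Roughly, an arm with average disutility $u$ that looks clearly suboptimal receives $t^\eta\ell_h(u)$ of the first $t$ visits. The next lemma makes this precise. The proofs for this subsection are in Appendix B.

**Lemma 1.** *Suppose every arm has been tried. Suppose that, after $t$ visits, rule (1) selects an arm with count $k$ and average disutility $w$. Let $k'$ and $w'$ be the count and average of any arm at that moment.*

1. *If $w\ge2w'$, then $k\le(2\beta)^{1/q}\,t^\eta\ell_h(w)$.*
2. *$k'\ge2^{-1/q}\min\{k,\ t^\eta\ell_h(w')\}$.*

*Moreover, put $c=2^{-1/q}/(2A)$.*

3. *If the first $n$ visits include every arm, an arm that never returns more than $z$ receives at least $c\min\{n,\ n^\eta\ell_h(z)\}$ of them.*

Let $I=[e^{\beta(\varepsilon/2-1)},1]$, an interval that contains $1/m$. By Assumption 1, for $u\le y$ in $I$,
$$\beta^{-1/q}\le\ell_h(y)\le\ell_h(u)\le(y/u)^{\Lambda/q}\ell_h(y).\tag{2}$$
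Define continuous functions on $I$ by $F_0=0$ and
$$F_h(u)=\max_{u\le y\le1}\ \max\left\{\left(\frac{y\,\ell_h(y)}{u}\right)^{\frac1{1-\eta}},\ \ \frac yu\left(\frac{F_{h-1}(y)}{\ell_h(y)}\right)^{\frac1\eta}\right\}.\tag{3}$$

The quantity $F_h(u)$ will be the time a node needs to bring its average down to $u$. The first term is the time needed to dilute the exploration of a bad arm with disutility $y$. The second is the time needed to give $F_{h-1}(y)$ visits to a good arm whose average is still $y$, and then to dilute what was collected meanwhile.

**Lemma 2.** *For $h\ge1$ and $u\le u'$ in $I$:*

- *(a) $uF_h(u)\ge u'F_h(u')$, and in particular $F_h$ is non-increasing.*
- *(b) $F_h(u)\le(u'/u)^{C_h}F_h(u')$, where $C_h$ depends only on $h,\eta,q,\Lambda$.*
- *(c) $F_h(u)\ge F_{h-1}(u)$.*
- *(d) $uF_h(u)\gtrsim1$.*

The following bound holds on every sample path and needs a hypothesis on one arm only.

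**Theorem 1.** *Let $v\in(0,1]$ and $1\le D\lesssim1$. Suppose that some arm $a^*$ of a node $s$ of height $h$ satisfies*
$$W_k(s,a^*)\le D\big[(v+u)k+uF_{h-1}(u)\big]\quad\text{for all }k\text{ and all }u\in I .$$
*Then $W_n(s)\lesssim(v+u)n+uF_h(u)$ for all $n$ and all $u\in I$.*

### 3.2 Non-deterministic transitions

Bounds of this form pass through chance nodes.

**Lemma 3.** *With probability at least $1-\delta/2$, the following holds for every node $s$, of any height $h$, and every action $a$. If each successor $s'$ satisfies $W_n(s')\lesssim(v(s')+u)n+uF_{h-1}(u)$ for all $n$ and $u\in I$, then*
$$W_k(s,a)\lesssim(v(s,a)+u)k+uF_{h-1}(u)\quad\text{for all }k\text{ and }u\in I.$$

*Proof.* Draw in advance the i.i.d. successors $s'_1,s'_2,\dots$ of each pair $(s,a)$. There are at most $Z=(AB)^H$ pairs. The averages of $v(s_i')$ form a non-negative reverse martingale. By Doob's maximal inequality and a union bound, with probability at least $1-\delta/2$,
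$$\sum_{i\le k}v(s'_i)\le(2Z/\delta)\,v(s,a)\,k\quad\text{for all pairs and all }k.$$
If $s'$ occurs $k_{s'}$ times among the first $k$ successors, then $W_k(s,a)=\sum_{s'}W_{k_{s'}}(s')$. Summing the hypothesis over the at most $B$ successors gives the claim. ∎

## 4 The budget of entropic risk-aware Monte Carlo tree search

We now state the main result (full proof in Appendix C).

**Theorem 2.** *Under Assumption 1,*
$$n^*_H\asymp F_H(1/m).$$
*The lower bound is attained on a deterministic tree with at most two actions per node. On that tree, $\hat V_n>V^*+\varepsilon$ for every $2\le n\le\tilde n$, where $\tilde n\gtrsim F_H(1/m)$.*

*Proof sketch.* We apply Theorem 1 and Lemma 3 from the leaves upwards to control overestimation. A supermartingale controls underestimation. For the lower bound we follow the maximizers in (3). The first term is realized by a node with one good and one bad leaf. The second is realized by a node that offers a safe exit slightly better than the current estimate of its optimal subtree. ∎

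### 4.1 Which scales are stable in the depth?

Put $p_h=\eta^{1-h}/(1-\eta)$, which equals $2^h$ when $\eta=1/2$. Define
$$J=\max_{\varepsilon\le\rho\le\rho'\le1}\ e^{\beta(\rho'-\rho)}\left(\frac{\varphi(\rho)}{\varphi(\rho')}\right)^{1/q}\ \ge1 .$$
This number measures how far $\varphi(\rho)e^{-q\beta\rho}$ is from being non-decreasing. The next two results are proved in Appendix D.

**Theorem 3.** *Under Assumption 1, if $K_1=\dots=K_H=K$, then*
$$\max\{n_1^*,\ J^{p_H}\}\ \lesssim\ n_H^*\ \lesssim\ n_1^*\,J^{p_H}.$$

Suppose $K\le e^{O(\beta)}$, so that $n_1^*\le e^{O(\beta)}$. Then the exponent $\limsup_{\beta\to\infty}\ln n_H^*/\ln m$ is bounded in $H$ if $J=e^{o(\beta)}$. Otherwise it has order $\eta^{-H}$. For the standard bonus, a scale is therefore stable exactly when it is at least as steep as the square root of the disutility throughout $[\varepsilon,1]$, up to subexponential factors.

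**Corollary 1.** *Let $\varphi=\varphi_\lambda$ with $\lambda\ge0$ fixed, and put $r=\lambda/q$.*

1. *If all constants equal $K$, then $n^*_H\asymp K^{p_1/q}\,m^{\,rp_1+(1-r)_+p_H}$.*
2. *The smallest budget over all choices of $K_1,\dots,K_H\ge1/\beta$ is $\asymp m^{\,\max\{r,1\}p_1+(1-r)_+(H-1)}$.*

Setting $\eta=q=1/2$ gives the table of Sec. 1. With one fixed constant, ERM-MCTS has a smaller exponent than Acc-MCTS at $H=1$, the same exponent at $H=2$, and a larger one for every $H\ge3$.

Taking $y=1$ in (3) shows that every scale has $n_H^*\gtrsim m^{p_1}$. Hence $\varphi_q$ is optimal among all scales in Assumption 1.

The choice $\eta=1/2$ optimizes the rate in $n$ proved by Santos et al., but it is poor for the dependence on $\beta$. For $H\ge2$, taking $\eta=1-1/H$ gives ERM-MCTS the exponent $p_H<eH$.

### 4.2 One MDP for every tuning

The trees in Theorem 2 depend on $\beta$ and on the constants. The constants prescribed by Santos et al. depend in turn on the action gaps. To cover such instance-dependent tunings, we exhibit a fixed instance.

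Fix $\varepsilon<x_H<\dots<x_1<1$. The *cliff chain* is a deterministic MDP with nodes $s^{(H)},\dots,s^{(1)}$ and root $s^{(H)}$. Node $s^{(h)}$ has three actions:

- *fall* ends the episode with total cost $1$.
- *stop* ends it with total cost $x_h$.
- *go* moves to $s^{(h-1)}$, or ends the episode with total cost $0$ if $h=1$.

Here $V^*=0$. Put $m_1=e^{\beta(1-x_1)}$, and count the $x_h$ among the fixed parameters.

**Theorem 4.** *Run (1) with $\varphi=\varphi_0$ and any constants $K_h\ge1/\beta$ on the cliff chain. Then $\hat V_n\ge x_H$ for all $3\le n\le\tilde n$, where*
$$\tilde n\gtrsim m_1^{\,H-1+p_1}.$$
*If the constants are equal, one can take $\tilde n\gtrsim m_1^{\,p_H}$. If also $H\ge2$, the root estimates go to be worse than stop from the third trial of go until iteration $\tilde n$.*

The proof is in Appendix E. The number $x_1$ can be arbitrarily close to $\varepsilon$. For fixed constants, Lemma 1(3) with $z=1$ shows that every action of the chain is tried within a number of iterations independent of $\beta$. So the search has already seen the optimal trajectory during almost all of this delay.

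### 4.3 Attaining the optimal exponent

On the square-root scale, the remaining loss from $m$ to $m^2$ comes from the polynomial amount of exploration. To remove it, put
$$\zeta(n)=\ln\frac{4(AB)^Hn^2}{\delta},\qquad \kappa_1=1,\qquad \kappa_h=1+\sqrt{AB}\,(\kappa_{h-1}+1).$$
Keep the estimates unchanged, and replace (1) by
$$\exp\!\Big(\tfrac\beta2\big(\hat\rho_{N(s,a)}(s,a)-1\big)\Big)-\kappa_h\sqrt{\frac{\zeta(N(s))}{N(s,a)}}.\tag{4}$$

**Theorem 5.** *For every $\beta>0$ and every tree, the search with rule (4) satisfies, with probability at least $1-\delta$ and for all $n\ge1$,*
$$\big|e^{\beta\hat V_n/2}-e^{\beta V^*/2}\big|\le4\sqrt{\frac{A^HB^{H-1}e^{\beta}\zeta(n)}{n}} .$$
*On this event, $|\hat V_n-V^*|\le\varepsilon$ whenever*
$$\frac n{\zeta(n)}\ge\frac{16A^HB^{H-1}e^\beta}{(e^{\beta\varepsilon/2}-1)^2}.$$

The proof is in Appendix F. With the other parameters fixed, the budget is $O(m\ln m)$, against the lower bound $m/2$.

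## 5 An illustrative example

The effect is already large at parameters used in the experiments of Santos et al.: $\beta=25$, $K=0.3$, $\eta=q=1/2$, and total costs in $[0,1]$. The numbers below are proved bounds rather than simulation results.

Let $H=A=2$. The root can *stop* at total cost $1/4$, or *go* to a node whose two actions have total costs $0$ and $1$. For ERM-MCTS we have $\ell_1(1)=0.09$ and $c=1/16$.

By Lemma 1(3), after $k\ge2$ trials the average disutility of *go* is at least $0.09/(16\sqrt k)$. For $k\le4\cdot10^9$ this exceeds $e^{-16.25}$, so the empirical ERM of *go* is at least $0.35$. Selecting *go* at count $4\cdot10^9$, after $t$ iterations, therefore requires
$$0.3\,t^{1/4}\big/\sqrt{4\cdot10^9}\ \ge\ 0.35-0.25,$$
which forces $t>10^{17}$.

So from the second trial of *go* until iteration $10^{17}$, ERM-MCTS ranks the two root actions incorrectly on a deterministic problem with three leaves. For comparison, Theorem 5 with $\delta=0.1$ guarantees accuracy $1/5$ from iteration $5\cdot10^{12}$ on every tree with $A=B=H=2$. That class includes stochastic trees on which more than $2\cdot10^8$ iterations are unavoidable.

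## 6 Conclusion

An entropic estimate that pools all trajectories treats exploration as risk. Whether this effect compounds over the levels depends on the scale of the bonus, with a sharp threshold at the square root of the disutility for the standard bonus. ERM-MCTS lies on the unstable side, and changing its selection rule alone gives the optimal dependence on $\beta$, up to a logarithmic factor in the budget.

Our tight bounds concern the root estimate for fixed $H$ as $\beta$ grows, and their hidden factors depend on $H$. They do not cover the logarithmic bonus of Hayes et al. (2023), or searches that share statistics between histories.

## References

- F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 1948.
- C. Cömer, J. Blüml, C. Derstroff, K. Kersting. Polynomial regret concentration of UCB for non-deterministic state transitions. Preprint, 2025.
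- P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. *UAI*, 2007. arXiv:cs/0703062.
- A. Essakine, C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
- Y. Fei, Z. Yang, Y. Chen, Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021.
- C. F. Hayes, M. Reymond, D. M. Roijers, E. Howley, P. Mannion. Monte Carlo tree search algorithms for risk-aware and multi-objective reinforcement learning. *Autonomous Agents and Multi-Agent Systems*, 2023.
- L. Kocsis, C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- F. Liu, S. Wang, S. Buccapatnam, N. Shroff. UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits. arXiv:1804.05929, 2018.
- O. Mortensen, M. S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286, 2025.
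- L. Orseau, R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- P. P. Santos, J. Silvestrin, M. Lopes, F. S. Melo, A. Sardinha. Entropic risk-aware Monte Carlo tree search. arXiv:2601.17667, 2026.
- D. Shah, Q. Xie, Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. *SIGMETRICS*, 2020. arXiv:1902.05213.
- R. S. Sutton, A. G. Barto. *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.
- Q. Trinh, T. Nguyen, N. Nguyen, T. Dam. Beyond expected values: Risk-sensitive planning with distributional Monte-Carlo tree search. arXiv:2610.23565, 2026.

## Appendix A. Extended related work

### A.1 Risk-neutral MCTS

The chain with graded exits, and the squaring of visit counts along it, are due to Coquelin & Munos (2007). Orseau & Munos (2024) corrected their argument and obtained a lower bound doubly exponential in the depth. Our lower bounds reuse this mechanism.

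Their bounds measure the time to first reach the optimal leaf, which is a constant when $H$ is fixed. Ours measure the time to recover from exploration, grow with $\beta$, and come with matching upper bounds over all stochastic trees.

Constants that grow exponentially with the height, as in (4), come from the modified UCT of Coquelin & Munos. The level-by-level passage from bandits to trees follows Shah et al. (2020). That on-policy estimates absorb the cost of exploration is familiar from cliff walking (Sutton & Barto, 2018).

### A.2 Risk-aware MCTS

Santos et al. (2026) prove convergence and polynomial concentration of $\hat V_n$ for fixed $\beta$, with gap-dependent constants. Their bandit bound displays a factor $e^{2\beta R}$ for costs bounded by $R$. They do not determine the dependence on $\beta$ in a tree. Hayes et al. (2023) give no convergence guarantees. Trinh et al. (2026) prove an $n^{-1/2}$ rate for nested CVaR, backing up averages of risk scores instead of pooling trajectories. We know of no earlier tight bound on the dependence of these tree searches on the risk parameter.

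### A.3 Learning under entropic risk

Mortensen & Talebi (2025) show that exponential dependence on $\beta$ is unavoidable. Essakine & Vernade (2026) attain a single factor $e^{\beta}$, in our normalization, with a model-based method that recomputes optimistic values by dynamic programming. That exponent is thus not new. Theorem 5 shows that a search storing one sum and one count per action attains it.

Fei et al. (2021) improved regret upper bounds by working with the exponential Bellman equation. Theorem 3 shows that in MCTS the choice of scale changes the true complexity, and it locates the threshold.

The square root is the classical variance-stabilizing transform (Anscombe, 1948), and Hellinger-type indices have been used for bandits (Liu et al., 2018). The threshold found here appears even on trees with no noise.

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Lemma 1

Dividing (1) by $K_h$, the selection implies
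$$\ell_h(w)^{-q}-(t^\eta/k)^q\le\ell_h(w')^{-q}-(t^\eta/k')^q.\tag{5}$$

*Part 1.* Let $\rho,\rho'$ be the two empirical ERMs. Then $\rho-\rho'\ge(\ln2)/\beta\ge1/(2\beta)$. Convexity and $\varphi(0)=0$ give $\varphi(\rho')\le(\rho'/\rho)\varphi(\rho)$. Since $\rho\le1$, it follows that $\varphi(\rho)-\varphi(\rho')\ge\varphi(\rho)/(2\beta)$. By (5), $(t^\eta/k)^q\ge\ell_h(w)^{-q}/(2\beta)$.

*Part 2.* By (5), $(t^\eta/k')^q\le\ell_h(w')^{-q}+(t^\eta/k)^q$. Bound the sum by twice its larger term.

*Part 3.* The most selected arm has count $N\ge n/A$. If $N=1$, then $n\le A$ and the claim is immediate. Otherwise, at its last selection it had count $k=N-1\ge n/(2A)$, and $t\ge k$. Apply part 2 at that moment, using $\ell_h(w')\ge\ell_h(z)$. ∎

### B.2 Proof of Lemma 2

(a) For fixed $y$, each term of (3) multiplied by $u$ is non-increasing in $u$. The range of $y$ also shrinks as $u$ grows.

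(b) We use induction, with $C_0=0$. Put $g=u'/u$. For $y\in[u,1]$, let $y'=\max\{y,u'\}$. Then $1\le y'/y\le g$ and $y/u\le g\,y'/u'$. By (2), $\ell_h(y')\le\ell_h(y)\le g^{\Lambda/q}\ell_h(y')$. By induction, $F_{h-1}(y)\le g^{C_{h-1}}F_{h-1}(y')$. Comparing the terms of (3) at $(u,y)$ and $(u',y')$ gives the claim with
$$C_h=\max\{(1+\Lambda/q)/(1-\eta),\ 1+C_{h-1}/\eta\}.$$

(c) Taking $y=u$ gives $F_h(u)^{1-\eta}\ge\ell_h(u)$ and $F_h(u)^\eta\ge F_{h-1}(u)/\ell_h(u)$. Multiply these inequalities.

(d) Take $y=1$ in the first term and use (2). ∎

### B.3 Proof of Theorem 1

We may assume $u\ge v$. Indeed, if $u<v$, the bound at level $v$ implies the bound at level $u$ by Lemma 2(a). Put $\bar n=\max\{n,F_h(u)\}$. It suffices to show that each arm contributes $\lesssim u\bar n$ to $W_n(s)$.

An arm selected at most once contributes at most $1$, and $1\lesssim u\bar n$ by Lemma 2(d). For any other arm, consider its last selection among the first $n$ visits. Say it occurs after $t$ visits, when the arm has count $k$ and average $w$, and $a^*$ has count $k^*$ and average $w^*$. The arm contributes at most $kw+1$. If $w\le6Du$ we are done, so assume $w>6Du$.

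*Case $w\ge2w^*$.* By Lemma 1(1) and the first term of (3) with $y=w$,
$$kw\lesssim\bar n^\eta\,w\ell_h(w)\le\bar n^\eta\,uF_h(u)^{1-\eta}\le u\bar n .$$

*Case $w<2w^*$.* Put $y=w^*/(3D)$, so that $v\le u<y\le1$ and $w<6Dy$. The hypothesis at level $y$ gives
$$3Dyk^*\le D\big[2yk^*+yF_{h-1}(y)\big],$$
and hence $k^*\le F_{h-1}(y)$. By Lemma 1(2), one of the following holds:
$$k\lesssim k^*\le F_h(y),\qquad\text{or}\qquad t^\eta\lesssim\frac{k^*}{\ell_h(w^*)}\lesssim\frac{F_{h-1}(y)}{\ell_h(y)}\le F_h(y)^\eta .$$
The first uses Lemma 2(c), and the second uses (2) and (3). Since $k\le t$, both give $k\lesssim F_h(y)$. By Lemma 2(a),
$$kw\lesssim yF_h(y)\le uF_h(u)\le u\bar n.\qquad∎$$

## Appendix C. Proof of Theorem 2

### C.1 Upper bound

Write $v=v(s_0)$.

*Overestimation.* Work on the event of Lemma 3. We claim that every node of height $h$ satisfies
$$W_n(s)\lesssim(v(s)+u)n+uF_h(u)\quad\text{for all }n\text{ and }u\in I.$$
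At a leaf, $W_n(s)=v(s)n$. For the induction step, apply Lemma 3 to an optimal action and then apply Theorem 1.

At the root we obtain $W_n(s_0)\le D[(v+u)n+uF_H(u)]$ with $D=\beta^C\ge1$. Take $u=1/(3Dm)$, which lies in $I$ for large $\beta$. Since $v\ge e^{-\beta}$, we have $1/m\le e^{\beta\varepsilon}v$. For $n\ge F_H(u)$ and large $\beta$,
$$\frac{W_n(s_0)}n\le Dv+\frac2{3m}\le e^{\beta\varepsilon}v .$$
This says $\hat V_n\le V^*+\varepsilon$. By Lemma 2(b), $F_H(u)\lesssim F_H(1/m)$.

*Underestimation.* Since $\hat V_n\ge0$, we may assume $V^*>\varepsilon$, that is, $v>1/m$. Given the past, the $n$-th trajectory follows some policy. Its disutility $U_n\in[0,1]$ therefore has conditional mean at least $v$.

On $[0,1]$ we have $e^{-x}\le1-(1-e^{-1})x$. Hence $\exp\big((1-e^{-1})vn-W_n(s_0)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$W_n(s_0)\ge(1-e^{-1})vn-\ln(2/\delta)\quad\text{for all }n .$$
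For $n\ge4m\ln(2/\delta)$ and large $\beta$, the right side is at least $vn/3\ge e^{-\beta\varepsilon}vn$. Finally, $m\lesssim F_H(1/m)$ by Lemma 2(d).

### C.2 Lower bound

Call an action *terminal with disutility $z$* if all leaves below it have disutility $z$.

**Claim.** *Let $h\ge1$ and $u\in I$ with $u\le c4^{-h}$. There is a deterministic tree of height $h$, with at most two actions per node and optimal cost $0$, whose root satisfies*
$$W_n\ge un\quad\text{for all }2\le n\le\tilde n,$$
*for some integer $\tilde n\ge2$ with $\tilde n\gtrsim F_h(u)$.*

We use induction on $h$. Let $y$ attain the maximum in (3).

*Case 1: the first term is maximal.* This always holds when $h=1$. Put $z=\max\{y,u/c\}$, so that $y\le z\le\min\{1,y/c\}$. Give the root two terminal actions, with disutilities $e^{-\beta}$ and $z$. By Lemma 1(3), for $n\ge2$,
$$W_n\ge cz\min\{n,\ n^\eta\ell_h(z)\}.$$
Since $cz\ge u$, this is at least $un$ when $n\le n_0:=(cz\ell_h(z)/u)^{1/(1-\eta)}$. Also $W_2\ge z\ge2u$. By (2), $n_0\gtrsim F_h(u)$. Take $\tilde n=\max\{2,\lfloor n_0\rfloor\}$.

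*Case 2: the second term is maximal.* Put $y'=\min\{y,c4^{-h}\}$, so that $u\le y'\le y\lesssim y'$. Give the root two actions. The action *stop* is terminal with disutility $2y'$. The action *go* leads to the tree that the claim provides for height $h-1$ and level $4y'$. By Lemma 2(a,b), the integer $\tilde n'$ of that tree satisfies
$$\tilde n'\gtrsim F_{h-1}(4y')\gtrsim F_{h-1}(y')\ge F_{h-1}(y).$$

When *go* has count $\tilde n'$, its average is at least $4y'$, which is twice that of *stop*. Suppose it is selected again after $t$ visits. Lemma 1(1) and (2) then give
$$t\ge t_0:=\left(\frac{\tilde n'}{(2\beta)^{1/q}\ell_h(y')}\right)^{1/\eta}\gtrsim\left(\frac{F_{h-1}(y)}{\ell_h(y)}\right)^{1/\eta}.$$
So *go* has count at most $\tilde n'$ throughout the first $t_1=\max\{2,\lfloor t_0\rfloor\}$ visits.

Let $2\le n\le t_1$. If the count of *go* is at least $2$, both averages are at least $2y'$. If it is $1$, then $W_n\ge2y'(n-1)$. In both cases $W_n\ge y'n\ge un$.

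For $t_1\le n\le\tilde n:=\lfloor t_1y'/u\rfloor$, we have $W_n\ge W_{t_1}\ge y't_1\ge un$. Since $\tilde n\gtrsim(y/u)t_0\gtrsim F_h(u)$, the claim follows.

Now apply the claim with $h=H$ and $u=2/m$, which is allowed for large $\beta$. The tree has $V^*=0$, while $\hat V_n\ge\varepsilon+(\ln2)/\beta$ for $2\le n\le\tilde n$. By Lemma 2(b), $\tilde n\gtrsim F_H(1/m)$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

### D.1 Proof of Theorem 3

All arguments of functions lie in $[1/m,1]$. Write $\ell=\ell_h$, and put
$$Q(u)=u\ell(u),\qquad J(u)=\max_{y\ge u}\frac{Q(y)}{Q(u)},\qquad R_h(u)=\frac{F_h(u)}{\ell(u)^{p_1}} .$$
Then $J=\max_uJ(u)$ and $R_1(u)=J(u)^{p_1}$. The second term of (3) equals
$$\frac yu\,\ell(y)^{p_1}R_{h-1}(y)^{1/\eta}.\tag{6}$$

*Lower bound.* Taking $y=u$ in (6) gives $R_h\ge R_{h-1}^{1/\eta}$, so $R_H(u)\ge J(u)^{p_H}$. By (2) and Lemma 2(a),
$$F_H(1/m)\ge F_H(u)\gtrsim J(u)^{p_H}\quad\text{for every }u.$$
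Also $F_H\ge F_1$ by Lemma 2(c).

*Upper bound.* We show by induction that
$$F_h(u)\le\max_{y\ge u}\ (Q(y)/u)^{p_1}J(y)^{p_h}.\tag{7}$$
The first term of (3) obeys this bound because $J(y)\ge1$. This settles $h=1$.

Let $h\ge2$ and fix $y\ge u$. By induction there is $z\ge y$ with $R_{h-1}(y)\le g^{p_1}J(z)^{p_{h-1}}$, where $g=Q(z)/Q(y)$. Since $y/u\le(y/u)^{p_1}$, the term (6) is at most
$$(Q(y)/u)^{p_1}\,g^{p_2}J(z)^{p_h}.$$
If $g\ge1$, then $g^{p_2}J(z)^{p_h}\le(gJ(z))^{p_h}\le J(y)^{p_h}$. If $g<1$, then $g^{p_2}\le g^{p_1}$, and the term is at most $(Q(z)/u)^{p_1}J(z)^{p_h}$.

This proves (7), and hence $F_H(1/m)\le F_1(1/m)J^{p_H}$. Theorem 2 converts these bounds into bounds on the budgets. ∎

### D.2 Proof of Corollary 1

Put $L_h=K_h^{1/q}$, $\sigma=(1-r)_+$ and $T_1=(r+\sigma)p_1$. Note that $r+\sigma=\max\{r,1\}$. The ratio $\varphi_\lambda(\rho)/e^{\lambda\beta(\rho-1)}$ lies in $[\rho,1]$, so $\ell_h(u)\asymp L_hu^{-r}$ on $I$. Define $G_0=0$ and
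$$G_h(u)=\max\Big\{(L_hu^{-r-\sigma})^{p_1},\ \big(u^rG_{h-1}(u)/L_h\big)^{1/\eta}\Big\}.$$

If $T\ge T_1$, then $(T-r)/\eta\ge T$. By induction, for $h\ge1$ the function $G_h$ is a maximum of positive multiples of powers $u^{-T}$ with $T\ge T_1>1$. It also follows that $y\,(y^rG_{h-1}(y))^{1/\eta}$ is non-increasing, so its maximum over $y\ge u$ is at $y=u$. Substituting in (3) gives $F_h\asymp G_h$ by induction.

Thus $n_H^*\asymp n_H$, where $n_0=0$ and
$$n_h=\max\Big\{(L_hm^{r+\sigma})^{p_1},\ \big(n_{h-1}/(L_hm^r)\big)^{1/\eta}\Big\}.\tag{8}$$

*Part 1.* If $L_h=L$ for all $h$, the solution of (8) is $n_h=(Lm^r)^{p_1}m^{\sigma p_h}$.

*Part 2.* For $h\ge2$, the two terms of (8) give
$$n_h=n_h^{1-\eta}\,n_h^\eta\ge m^\sigma n_{h-1}.$$
Also $n_1\gtrsim m^{T_1}$, so $n_H\gtrsim m^{T_1+(H-1)\sigma}$. Conversely, take $L_h=m^{(1-\eta)(h-1)\sigma}$. Then $n_1=m^{T_1}$, and for $h\ge2$ both terms of (8) equal $m^{T_1+(h-1)\sigma}$. ∎

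## Appendix E. Proof of Theorem 4

Take $A=3$, and put $L_h=K_h^{1/q}$ and $z_h=e^{\beta(x_h-1)}$. We have $\ell_h(1)=L_h$ and $\ell_h\asymp L_h$ on $I$. For large $\beta$, we also have $z_{h-1}\ge2z_h$ and $z_h\le1/m_1\le c\le1/6$.

We construct integers $\tilde n_h\ge3$ such that $W_n(s^{(h)})\ge z_hn$ for $3\le n\le\tilde n_h$, and
$$\tilde n_h\gtrsim\max\big\{(L_hm_1)^{p_1},\ (\tilde n_{h-1}/L_h)^{1/\eta}\big\},\qquad \tilde n_0=0.\tag{9}$$

*First range.* Lemma 1(3), applied to *fall*, gives $W_n(s^{(h)})\ge c\min\{n,L_hn^\eta\}$. This is at least $n/m_1\ge z_hn$ for $3\le n\le(cL_hm_1)^{p_1}$. The range is non-empty for large $\beta$.

*Second range, for $h\ge2$.* When *go* has count $\tilde n_{h-1}$, its average is at least $z_{h-1}\ge2z_h$. By Lemma 1(1), compared against *stop*, its count stays at most $\tilde n_{h-1}$ during the first
$$t_h=\left(\frac{\tilde n_{h-1}}{(2\beta)^{1/q}\ell_h(z_{h-1})}\right)^{1/\eta}\gtrsim(\tilde n_{h-1}/L_h)^{1/\eta}$$
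visits. Let $3\le n\le t_h$. If *go* has count at least $3$, all three averages are at least $z_h$. Otherwise, since *fall* has been tried,
$$W_n(s^{(h)})\ge1+z_h(n-3)\ge z_hn.$$

Taking the longer of the two ranges proves (9). As in Appendix D.2, (9) implies $\tilde n_1\gtrsim m_1^{p_1}$ and $\tilde n_h\gtrsim m_1\tilde n_{h-1}$. This proves the first assertion.

If $L_h=L$ for all $h$, induction gives $\tilde n_h\gtrsim L^{p_1}m_1^{p_h}$, and the same bound holds for $t_h$ when $h\ge2$. Since $L\gtrsim1$, the second assertion follows.

For the last assertion, take $\tilde n=\lfloor t_H\rfloor$. Up to that iteration, *go* has count at most $\tilde n_{H-1}$ at the root. From its third trial on, its estimate is therefore at least $x_{H-1}>x_H$. ∎

## Appendix F. Proof of Theorem 5

### F.1 Concentration on the square-root scale

We use a standard form of the Chernoff bound. Let $S$ be a sum of $n$ adapted variables in $[0,1]$, and put $\mu=vn$ with $v>0$.

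- If their conditional means are at most $v$, then $\mathbb P[\sqrt S>\sqrt\mu+\sqrt x]\le e^{-x}$.
- If their conditional means are at least $v$, then $\mathbb P[\sqrt S<\sqrt\mu-\sqrt x]\le e^{-x}$.

Indeed, $\mathbb Ee^{\theta S}\le\exp(\mu(e^\theta-1))$ for $\theta\ge0$ in the first case and for $\theta\le0$ in the second. At a threshold $b>0$, the choice $\theta=\ln(b/\mu)$ gives the exponent $b\ln(b/\mu)-b+\mu$. This is at least $(\sqrt b-\sqrt\mu)^2$, because $\ln(b/\mu)\ge2(1-\sqrt{\mu/b})$.

Apply the first bound to the successors $s'_i$ of each pair $(s,a)$. Apply the second to the disutilities at the root, whose conditional means are at least $v(s_0)$. With $Z=(AB)^H$, we have $(Z+1)\sum_ne^{-\zeta(n)}\le\delta$. So with probability at least $1-\delta$, for all pairs and all $k,n\ge1$,
$$\sqrt{\textstyle\sum_{i\le k}v(s'_i)}\le\sqrt{v(s,a)k}+\sqrt{\zeta(k)},\qquad \sqrt{W_n(s_0)}\ge\sqrt{v(s_0)n}-\sqrt{\zeta(n)}.\tag{10}$$

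### F.2 Induction over the levels

Put $d_0=0$ and $d_h=\sqrt A(\kappa_h+1)$, so that $\kappa_h=1+\sqrt B\,d_{h-1}$. We show that on the event (10), every node of height $h$ satisfies
$$\sqrt{W_n(s)}\le\sqrt{v(s)n}+d_h\sqrt{\zeta(n)}\quad\text{for all }n\ge1.\tag{11}$$

This is an equality at the leaves. Assume it at height $h-1$. The triangle inequality in $\mathbb R^B$, followed by (10), gives
$$\sqrt{W_k(s,a)}\le\sqrt{\textstyle\sum_{i\le k}v(s'_i)}+d_{h-1}\sqrt{B\zeta(k)}\le\sqrt{v(s,a)k}+\kappa_h\sqrt{\zeta(k)} .$$

The first term of (4) is $\sqrt{W_k(s,a)/k}$, and $\zeta$ is increasing. So the index of an optimal action never exceeds $\sqrt{v(s)}$. Any action selected by (4) at count $k$, during the first $n$ visits, therefore satisfies
$$\sqrt{W_k(s,a)}\le\sqrt{v(s)k}+\kappa_h\sqrt{\zeta(n)}.$$
One more sample raises the left side by at most $1\le\sqrt{\zeta(n)}$. Hence every action, with count $N_a$ after $n$ visits, satisfies
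$$\sqrt{W_{N_a}(s,a)}\le\sqrt{v(s)N_a}+(\kappa_h+1)\sqrt{\zeta(n)} .$$
This also holds when $N_a\le1$. The triangle inequality in $\mathbb R^A$ now gives (11).

Since $AB\ge4$,
$$d_H=2\sqrt A\sum_{j=0}^{H-1}(AB)^{j/2}\le4\sqrt{A^HB^{H-1}}.$$
Combine (11) at the root with the second inequality in (10), and multiply by $e^{\beta/2}/\sqrt n$. This proves the first assertion. The second follows because $|e^{\beta x/2}-e^{\beta x'/2}|\ge e^{\beta|x-x'|/2}-1$ for $x,x'\ge0$. ∎
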